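# SIMPLER BLOCK GMRES IN FINITE PRECISION: ATTAINABLE ACCURACY AND A BACKWARD STABLE BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhong bounded the condition number of the Simpler Block GMRES basis by a multiple of two factors: the condition number of the block residual and the residual reduction. It is shown that the second factor can be removed from the bound on the attainable accuracy. Let $A$ be numerically nonsingular, let $\|B\|_2\le1$, and let $u$ be the unit roundoff. With Modified Gram-Schmidt, the true residual of the unmodified algorithm differs from an exact Block GMRES residual for nearby data by $O(u\kappa(A)\sum_j\kappa(R_j))$, as long as the smallest singular values of the earlier residuals $R_j$ stay above the corresponding level. For one right-hand side, the unrestarted algorithm therefore reaches a relative residual $O(u\kappa(A))$. Examples show that neither remaining factor can be dropped. Both are then eliminated by a change of basis that still avoids the Hessenberg matrix. With Householder transformations, the new basis has condition number $1+O(u)$ and the method is backward stable for right-hand sides of any number and rank. With Modified Gram-Schmidt, backward stability is proved for one right-hand side.

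**Key words.** linear systems, block methods, Simpler GMRES, rounding errors, backward stability

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction

Simpler Block GMRES [9] is an implementation of Block GMRES [12] for the system
$$AX=B,$$
where $A$ is a real nonsingular matrix of order $n$ and $B$ is $n\times p$ with $p\le n$. It extends the Simpler GMRES of Walker and Zhou [13]. We study one cycle with $X_0=0$, since a restart repeats the computation with $B$ replaced by the current residual.

Let $K_m(A,B)$ be the span of the columns of $B,AB,\dots,A^{m-1}B$. The $m$th Block GMRES residual is the projection of $B$ onto the orthogonal complement of $AK_m(A,B)$. The simpler algorithm finds it from a basis $P_m=(Z_1,\dots,Z_m)$ of $K_m(A,B)$ and a QR factorization $AP_m=U_mT_m$. Here $U_m=(V_1,\dots,V_m)$ and $T_m=(T_{ij})$. We also write $W_m=(S_1^T,\dots,S_m^T)^T$.

**ALGORITHM 1.1** (Simpler Block GMRES).

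(i) Scale $B$ so that $\|B\|_2\le1$. Set $Z_1=R_0=B$.

(ii) For $j=1,\dots,m$:

- Orthonormalize the columns of $AZ_j$ against $U_{j-1}$ and one another, so that $AZ_j=\sum_{i\le j}V_iT_{ij}$.
- Set $S_j=V_j^TR_{j-1}$, $R_j=R_{j-1}-V_jS_j$, and $Z_{j+1}=V_j$.

(iii) Solve $T_mY_m=W_m$ and set $X_m=P_mY_m$.

Liu and Zhong proved in exact arithmetic that this algorithm is equivalent to Block GMRES [9, Theorem 3.1]. For $\|B\|_F=1$ they also proved [9, Theorem 3.4]
$$\kappa(P_m)\le 2p^{1/2}\,\kappa(R_{m-1})\,\frac{\|R_0\|_F}{\|R_{m-1}\|_F}.\tag{1.1}$$
For $p=1$, Liesen, Rozložník, and Strakoš [8] showed that $\kappa(P_m)$ does grow like the residual reduction. Jiránek, Rozložník, and Gutknecht [7] bounded the gap between the true and updated residuals by $O(u)\kappa(P_m)\|A\|_2\|X_m\|_2$, provided that $u\kappa(A)\kappa(P_m)$ is small. For a steadily converging iteration, this guarantees no relative residual below the order of $u^{1/2}$, even if $\kappa(A)=1$.

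The known remedies change the basis. Normalized residuals are used in [7], which gives backward stability if the residual norms decrease sufficiently. Jiránek and Rozložník [6] choose adaptively between $V_j$ and $R_j$. Block versions appear in [14, 15], and a survey in [16, Section 2.3]. The bounds for these bases depend on the convergence history. In contrast, standard GMRES is backward stable with Householder transformations [3] and with Modified Gram-Schmidt [10].

This paper strengthens both theorems of [9], for numerically nonsingular $A$ and in floating point arithmetic.

- For Algorithm 1.1, Theorem 3.3 bounds the coordinates $Y_m$, and the deviation from Block GMRES, without the factor $\|R_0\|_F/\|R_{m-1}\|_F$. Its hypothesis is that the earlier residuals have not reached the rounding level in any direction. For $p=1$, a relative residual $O(u\kappa(A))$ is always attained.
- For a new basis, computed with Householder transformations, Theorem 3.6 replaces the right-hand side of (1.1) by $1+O(u)$ and gives backward stability. Nothing is assumed about stagnation or about the rank of the residuals. Theorem 3.7 treats Modified Gram-Schmidt for $p=1$.

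Three earlier ideas are used. Large errors in late steps are balanced against small residuals, as in the theory of inexact Krylov methods [11]. The block residual is kept in factored form, as in [4]. Finally, Theorem 3.7 follows the principle of [10] that orthogonality is lost only when the backward error is small.

Section 2 formulates the new algorithm, Section 3 contains the analysis, and Section 4 gives the examples. From now on $\|\cdot\|$ is the spectral norm, $\sigma_{\min}$ is the smallest singular value, and $\kappa(M)=\|M\|/\sigma_{\min}(M)$. A matrix with orthonormal columns is called orthonormal. The last block column of an identity matrix with $j$ block columns is denoted by $E_j$. The symbol $O(u)$ may hide a polynomial in $n$.

## 2. Simpler Block GMRES with a rotated basis

Write $R_j=Q_j\bar R_j$ with $(U_j,Q_j)$ orthonormal. One step of the method splits $Q_{j-1}$ as $V_jC_j+Q_jD_j$, and the stacked matrix $\binom{C_j}{D_j}$ is orthonormal. Complete it to an orthogonal matrix $G_j$, and define the next direction by
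$$(Q_{j-1},Z_{j+1})=(V_j,Q_j)G_j,\qquad G_j=\begin{pmatrix}C_j&C_j'\\ D_j&D_j'\end{pmatrix}.\tag{2.1}$$
Start with $Z_1=Q_0$ and $O_0=I$. If $P_j=(U_{j-1},Q_{j-1})O_{j-1}$ with $O_{j-1}$ orthogonal, then (2.1) gives
$$P_{j+1}=(U_j,Q_j)O_j,\qquad O_j=\operatorname{diag}(I,G_j)\operatorname{diag}(O_{j-1},I).\tag{2.2}$$
Hence $\kappa(P_j)=1$ for every $j$.

**ALGORITHM 2.1** (Rotated Simpler Block GMRES).

(i) Compute a QR factorization $B=Q_0\bar R_0$. Set $Z_1=Q_0$.

(ii) For $j=1,\dots,m$:

- Compute $AZ_j=\sum_{i\le j}V_iT_{ij}$ as in Algorithm 1.1.
- Set $C_j=V_j^TQ_{j-1}$. Factor $Q_{j-1}-V_jC_j=Q_jD_j$ with $(U_j,Q_j)$ orthonormal.
- Set $S_j=C_j\bar R_{j-1}$ and $\bar R_j=D_j\bar R_{j-1}$. The column norms of $\bar R_j$ are the residual norms.
- Complete $G_j$ and set $Z_{j+1}=V_jC_j'+Q_jD_j'$.

(iii) Solve $T_mY_m=W_m$ and set $X_m=P_mY_m$.

The blocks $Z_j$, $V_j$, and $Q_{j-1}$ have $\min(p,n-(j-1)p)$ columns. Thus $Q_m$ and $\bar R_m$ are empty for $m=\lceil n/p\rceil$.

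In the *Householder implementation*, modelled on that of [13], let $H_j$ be the product of the reflectors that triangularize the $j$th block column of $AP_m$. Put $\Omega_j=(H_j\cdots H_1)^T$. Then $U_j$ consists of the leading columns of $\Omega_j$, and $Q_j=\Omega_j\binom{0}{L_j}$, where $L_j$ is stored and $L_0=Q_0$. The step is
$$H_j\begin{pmatrix}0\\L_{j-1}\end{pmatrix}=\begin{pmatrix}0\\C_j\\L_j'\end{pmatrix},\qquad L_j'=L_jD_j,\qquad Z_{j+1}=\Omega_j\begin{pmatrix}0\\C_j'\\L_jD_j'\end{pmatrix}.$$
Householder QR is used to factor $B$ and $L_j'$. The completion of $G_j$ consists of the trailing columns of the orthogonal Householder factor of $\binom{C_j}{D_j}$. None of these operations requires full rank.

In the *Gram-Schmidt implementation* for $p=1$, the vector $Q_j$ is obtained by normalizing $Q_{j-1}-V_jC_j$, and $Z_{j+1}=C_jQ_j-D_jV_j$. The iteration ends if $D_j=0$.

**REMARK 2.2.** In exact arithmetic the $Z_j$ are block Arnoldi vectors, and (2.2) is the familiar orthogonal relation between them and $(U_j,Q_j)$; see [8] for $p=1$. Here that relation is used to generate the basis, so no Hessenberg matrix is formed. Compared with Algorithm 1.1 using the same orthogonalization, a step takes $O(np^2)$ more operations, independently of $j$, and the $Z_j$ are stored.

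## 3. A comparison with Block GMRES

We use the standard model of floating point arithmetic, without underflow or overflow. Let $\varepsilon=cu$, where $c$ is a polynomial in $n$ large enough for the local error bounds listed below, and let $\eta=\varepsilon\kappa(A)$. Numerical nonsingularity means
$$n\eta\le 1/100,$$
and is assumed in all rounding error statements. Symbols now denote computed quantities.

Let Algorithm 1.1 use Modified Gram-Schmidt, column by column. Apply the bounds of [1, 2] and [5, Theorem 19.13] to the computed product $AP_j$. They give
$$\|AP_j-U_jT_j\|\le\varepsilon\|A\|.\tag{3.1}$$
They also show that if $\sigma_{\min}(AP_j)\ge\varepsilon\|A\|$, then step $j$ does not break down and
$$\omega_j:=\|U_j^TU_j-I\|\le\varepsilon\|A\|/\sigma_{\min}(AP_j).\tag{3.2}$$
The bounds for products and triangular systems [5, Chapters 3 and 8] give
$$S_j=V_j^TR_{j-1}+\Delta_j,\quad R_j=R_{j-1}-V_jS_j+\Delta_j',\quad \|\Delta_j\|,\|\Delta_j'\|\le\varepsilon\|R_{j-1}\|,\tag{3.3}$$
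$$\|T_jY_j-W_j\|\le\varepsilon\|A\|\|Y_j\|,\qquad\|X_j-P_jY_j\|\le\varepsilon\|Y_j\|.\tag{3.4}$$
The inequalities (3.4) also hold column by column.

The first lemma is a sharp form of (1.1).

**LEMMA 3.1.** *Let $\|B\|\le1$, let $U$ be orthonormal, and put $P=(B,U)$. Suppose that $s=\sigma_{\min}((I-UU^T)B)>0$. Then*
$$\frac{s}{\sqrt2}\le\sigma_{\min}(P)\le s,\qquad \frac1s\le\kappa(P)\le\frac{1+\sqrt{1-s^2}}{s}.$$
*The last inequality is an equality if $B$ is orthonormal.*

*Proof.* Put $W=U^TB$ and $t=\sqrt{1-s^2}$. An eigenvector of $P^TP$ for an eigenvalue $\lambda\ne1$ can be written as $\binom{x}{Wx/(\lambda-1)}$ with $\|x\|=1$. Let $g=\|Bx\|^2\le1$ and $h=g-\|Wx\|^2\ge s^2$. The first block equation gives $g-h=(\lambda-g)(\lambda-1)$. Hence
$$s^2\le h=\lambda(1+g-\lambda)\le\lambda(2-\lambda).$$
All eigenvalues therefore lie in $[1-t,1+t]$. This proves the lower bound on $\sigma_{\min}(P)$ and the upper bound on $\kappa(P)$. The other two follow from $P\binom{x}{-Wx}=(I-UU^T)Bx$ and $\|P\|\ge1$. If $B^TB=I$, then $\|W\|=t$ and the extreme eigenvalues are $1\pm t$. □

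In exact arithmetic, with $U=U_{m-1}$, we have $s=\sigma_{\min}(R_{m-1})$. So the growth of $\kappa(P_m)$ is real for every $p$, and a better accuracy bound must avoid this quantity.

**LEMMA 3.2.** *Suppose that (3.1), (3.3), and (3.4) hold up to step $k\le n$, and that $\|U_k\|\le1.01$. Let $N_k$ be the block upper triangular part of $U_k^TU_k-I$, including the diagonal blocks. Then*
$$\|B-U_kW_k-R_k\|\le1.03\,k\varepsilon\|B\|,\qquad\|U_k^TR_k+N_kW_k\|\le2.1\,k\varepsilon\|B\|,\tag{3.5}$$
$$\|B-AX_k-R_k\|\le1.03\,k\varepsilon\|B\|+3.01\,\varepsilon\|A\|\|Y_k\|.\tag{3.6}$$

*Proof.* We have $R_j=(I-V_jV_j^T)R_{j-1}-V_j\Delta_j+\Delta_j'$ and $\|I-V_jV_j^T\|\le1$. Thus $\|R_j\|\le(1+2.01\varepsilon)^j\|B\|\le1.03\|B\|$. Summing (3.3) gives the first bound.

Next,
$$N_jW_j=\binom{N_{j-1}W_{j-1}}{0}+(U_j^TU_j-I)E_jS_j.\tag{3.7}$$
By (3.3), the matrix $\Xi_j=U_j^TR_j+N_jW_j$ therefore satisfies
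$$\Xi_j=\binom{\Xi_{j-1}}{-\Delta_j}+U_j^T\Delta_j',\tag{3.8}$$
which gives the second bound. Finally, (3.6) follows from
$$B-AX_k=(B-U_kW_k)+U_k(W_k-T_kY_k)+(U_kT_k-AP_k)Y_k+A(P_kY_k-X_k).\tag{3.9}$$
□

**THEOREM 3.3.** *Apply Algorithm 1.1 with Modified Gram-Schmidt and $\|B\|\le1$. Put $\sigma_j=\sigma_{\min}(R_j)$ and $\Gamma_j=\sum_{i=0}^{j-1}\kappa(R_i)$. Suppose that*
$$\sigma_j\ge100\,\eta\,(1+\Gamma_j),\qquad j=0,\dots,m-1.\tag{3.10}$$
*Then step $m$ can be completed, $\kappa(P_m)\le3/\sigma_{m-1}$, and*
$$\|Y_m\|\le2.2\,\|A^{-1}\|\,\Gamma_m,\qquad\|B-AX_m-R_m\|\le8\,\eta\,\Gamma_m.\tag{3.11}$$
*Moreover, there are $\tilde A$ and $\tilde B$, with $\|\tilde A-A\|\le2\varepsilon\|A\|$ and $\|\tilde B-B\|\le3\eta$, whose exact $m$th Block GMRES residual $R_m^{BG}$ satisfies*
$$\|B-AX_m-R_m^{BG}\|\le17\,\eta\,\Gamma_m.$$

*Proof.* We first show by induction that
$$\sigma_{\min}(P_j)\ge\sigma_{j-1}/2,\qquad j\le m.\tag{3.12}$$
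This is clear for $j=1$. Assume it for all $j\le k$, where $k\le m$. Then $k\le n$, and for these $j$
$$\sigma_{\min}(AP_j)\ge\frac{\sigma_{j-1}}{2\|A^{-1}\|}\ge50\,\varepsilon\|A\|,\qquad\omega_j\le\frac{2\eta}{\sigma_{j-1}}\le0.02.$$
The singular values of $U_j$ thus lie in $[0.98,1.01]$, and $\|S_j\|\le1.02\|R_{j-1}\|$. By (3.7),
$$\|N_kW_k\|\le\sum_{j\le k}\omega_j\|S_j\|\le2.04\,\eta\Gamma_k.$$
Since $k\varepsilon\le\eta\Gamma_k$, (3.5) gives $\|U_k^TR_k\|\le4.14\,\eta\Gamma_k$. Let $\Pi_k$ be the orthogonal projector onto the complement of the range of $U_k$. Using (3.5) again,
$$\|\Pi_kB-R_k\|\le\|(I-\Pi_k)R_k\|+1.03\,k\varepsilon\le6\,\eta\Gamma_k.\tag{3.13}$$
If $k<m$, then (3.10) yields $\sigma_{\min}(\Pi_kB)\ge0.94\,\sigma_k$. Write $U_k=UK$ with $U$ orthonormal and $\sigma_{\min}(K)\ge0.98$. Then $P_{k+1}=(B,U)\operatorname{diag}(I,K)$, and Lemma 3.1 gives
$$\sigma_{\min}(P_{k+1})\ge0.98\cdot0.94\,\sigma_k/\sqrt2\ge\sigma_k/2.$$
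This proves (3.12), and (3.13) holds for all $k\le m$. As $\|P_m\|\le1.5$, the bound on $\kappa(P_m)$ follows.

By (3.1) and (3.12), $\|T_j^{-1}\|\le2.07\|A^{-1}\|/\sigma_{j-1}$. Because $T_m$ is triangular, each $S_j$ is multiplied only by the inverse of a leading submatrix:
$$T_m^{-1}W_m=\sum_{j=1}^m\binom{T_j^{-1}E_jS_j}{0}.$$
The $j$th term has norm at most $2.07\cdot1.02\,\|A^{-1}\|\,\|R_{j-1}\|/\sigma_{j-1}$. Here the residual reduction cancels, and $\|T_m^{-1}W_m\|\le2.12\|A^{-1}\|\Gamma_m$. By (3.4) and (3.10),
$$\|Y_m-T_m^{-1}W_m\|\le2.07\,\eta\|Y_m\|/\sigma_{m-1}\le0.021\|Y_m\|.$$
The first bound in (3.11) follows, and (3.6) gives the second.

For the last assertion, write $U_mT_m-AP_m=(F_1,F_2)$, where $F_1$ has $p$ columns. Define
$$\tilde A=A+F_2U_{m-1}^\dagger,\qquad\tilde B=\tilde A^{-1}(AB+F_1),$$
where $\dagger$ denotes the pseudoinverse and $\tilde A=A$ if $m=1$. Then $\|\tilde A-A\|\le1.03\,\varepsilon\|A\|$, so $\tilde A$ is nonsingular with $\|\tilde A^{-1}\|\le1.02\|A^{-1}\|$. Hence
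$$\|\tilde B-B\|=\|\tilde A^{-1}((A-\tilde A)B+F_1)\|\le2.1\,\eta.$$
By construction $\tilde A(\tilde B,U_{m-1})=U_mT_m$, with $T_m$ nonsingular and triangular. Induction on the block columns shows that the range of $U_m$ is $\tilde AK_m(\tilde A,\tilde B)$. Therefore $R_m^{BG}=\Pi_m\tilde B$, and (3.11) and (3.13) complete the proof. □

When $p=1$ we have $\Gamma_j=j$, and (3.10) holds until the residual is small.

**COROLLARY 3.4.** *Let $p=1$, $\frac12<\|B\|\le1$, and $TOL\ge100\,n\eta$. Run Algorithm 1.1 with Modified Gram-Schmidt and without restarts. There is a first index $m\le n$ with $\|R_m\|\le TOL$. No breakdown occurs before it, and $\|B-AX_m\|\le1.08\,TOL$.*

*Proof.* If $\|R_j\|>TOL$ for all $j<k\le n$, then (3.10) holds with $m=k$. For $k=n$ we have $\Pi_n=0$, and (3.13) gives $\|R_n\|\le6n\eta\le TOL$. So $m$ exists, and (3.11) gives the bound. □

We turn to Algorithm 2.1 and use the following results [5, Section 19.3]. Applying a sequence of computed Householder reflectors to a vector $x$ gives $H(x+\Delta x)$, where $\|\Delta x\|=O(u)\|x\|$ and $H$ is an exactly orthogonal product of reflectors that does not depend on $x$. Householder QR has columnwise backward error $O(u)$ for a matrix of any rank, and its explicitly formed orthogonal factor is within $O(u)$ of the exact product of reflectors.

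In the Householder implementation, let $V_j$ and $Q_j$ be defined by these exact reflectors, including those that define $L_j$. Then $(U_j,Q_j)$ is exactly orthonormal, and (3.1) and (3.4) hold.

The computed $C_j$ and $D_j$ satisfy $Q_{j-1}=V_jC_j+Q_jD_j+O(u)$. So $\binom{C_j}{D_j}$ is orthonormal up to $O(u)$, and its computed completion is within $O(u)$ of an orthogonal matrix. We now use $G_j$ for that orthogonal matrix, and $C_j,D_j$ for its blocks. Then
$$\|Z_1-Q_0\|\le\varepsilon,\qquad\|(Q_{j-1},Z_{j+1})-(V_j,Q_j)G_j\|\le\varepsilon.\tag{3.14}$$
For corresponding columns $b,s_j,\rho_j$ of $B,S_j,\bar R_j$, we also have
$$\|b-Q_0\rho_0\|\le\varepsilon\|b\|,\qquad\left\|\binom{s_j}{\rho_j}-\binom{C_j}{D_j}\rho_{j-1}\right\|\le\varepsilon\|\rho_{j-1}\|.\tag{3.15}$$
These errors do not depend on the convergence history, because $L_j$ is formed anew from reflectors at each step.

**LEMMA 3.5.** *Suppose that (3.14) holds for $j\le k$ with orthogonal $G_j$. Put $\tilde Q_k=Q_k$, define*
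$$(\tilde Q_{j-1},\tilde Z_{j+1})=(V_j,\tilde Q_j)G_j,\qquad j=k,\dots,1,$$
*and let $\tilde Z_1=\tilde Q_0$ and $\tilde P_j=(\tilde Z_1,\dots,\tilde Z_j)$. Then $\tilde P_{j+1}=(U_j,\tilde Q_j)O_j$ with $O_j$ orthogonal for $j\le k$, and*
$$\|\tilde Q_0-Q_0\|\le k\varepsilon,\qquad\|\tilde P_{k+1}-P_{k+1}\|\le(k+1)\varepsilon.$$

*Proof.* The first assertion is (2.2), whose derivation does not use orthonormality of $(U_j,Q_j)$. Put
$$M_j=(\tilde Q_j-Q_j,\ \tilde Z_{j+2}-Z_{j+2},\dots,\tilde Z_{k+1}-Z_{k+1}).$$
Then $M_k=0$, and $M_{j-1}$ differs from $(0,M_j)\operatorname{diag}(G_j,I)$ by at most $\varepsilon$ in norm. Hence $\|M_0\|\le k\varepsilon$, and $\|Z_1-Q_0\|\le\varepsilon$ gives the last bound. □

**THEOREM 3.6.** *Apply the Householder implementation of Algorithm 2.1 to any $B$, and let $m\le\lceil n/p\rceil$. No breakdown occurs, and*
$$\kappa(P_m)\le1+5m\varepsilon.$$
*There are $\tilde A$ and $\tilde B$, with $\|\tilde A-A\|\le3m\varepsilon\|A\|$, that have the following property. Let $b,\tilde b,x,\rho_m,r^{BG}$ be corresponding columns of $B$, $\tilde B$, $X_m$, $\bar R_m$, and the exact $m$th Block GMRES residual for $(\tilde A,\tilde B)$. Put $\theta=m\varepsilon(\|b\|+\|A\|\|x\|)$. Then $\|\tilde b-b\|\le3m\varepsilon\|b\|$, and*
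$$\big|\,\|b-Ax\|-\|\rho_m\|\,\big|\le5\theta,\qquad\|b-Ax\|\le\|r^{BG}\|+5\theta.$$
*For $m=\lceil n/p\rceil$, every column has normwise backward error $\|b-Ax\|/(\|b\|+\|A\|\|x\|)\le5m\varepsilon$.*

*Proof.* Apply Lemma 3.5 with $k=m$. The matrix $\tilde P_{m+1}=(U_m,Q_m)O_m$ is orthonormal, and $\|\tilde P_m-P_m\|\le2m\varepsilon$. This gives the bound on $\kappa(P_m)$. Define
$$\tilde A=A+(U_mT_m-A\tilde P_m)\tilde P_m^T,\qquad\tilde B=\tilde Q_0\bar R_0.$$
By (3.1), $\|\tilde A-A\|\le3m\varepsilon\|A\|$, so $\tilde A$ is nonsingular. Since $\tilde A\tilde P_m=U_mT_m$, the matrix $T_m$ is nonsingular too.

By (3.15), $\|\rho_j\|\le1.02\|b\|$ for $j<m$. Consequently $\|\tilde b-b\|\le2.1\,m\varepsilon\|b\|$. Moreover, $\tilde Q_{j-1}\rho_{j-1}$ differs from $V_js_j+\tilde Q_j\rho_j$ by at most $\varepsilon\|\rho_{j-1}\|$. Let $w$ and $y$ be the corresponding columns of $W_m$ and $Y_m$. Summing over $j$ gives
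$$\tilde b=U_mw+Q_m\rho_m+f,\qquad\|f\|\le1.02\,m\varepsilon\|b\|.\tag{3.16}$$
By (3.4), $\|x\|\ge0.97\|y\|$. The identity (3.9), taken column by column, now yields
$$\|b-Ax-Q_m\rho_m\|\le3.2\,m\varepsilon\|b\|+3.1\,\varepsilon\|A\|\|x\|\le3.2\,\theta.\tag{3.17}$$
This proves the first residual bound. It also proves the final assertion, since $\rho_m$ is then empty.

The columns of $\tilde A\tilde Z_j$ lie in the range of $U_j$, which is contained in the range of $\tilde P_{j+1}$. Hence $K_m(\tilde A,\tilde B)$ lies in the range of $\tilde P_m$, and $\tilde AK_m(\tilde A,\tilde B)$ lies in the range of $U_m$. By (3.16), $\|r^{BG}\|\ge\|\rho_m\|-\|f\|$. Together with (3.17), this proves the second residual bound. □

For one right-hand side, Householder transformations are not needed.

**THEOREM 3.7.** *Let $p=1$ and $B\ne0$. Apply the Gram-Schmidt implementation of Algorithm 2.1, using Modified Gram-Schmidt without reorthogonalization. There is an $m\le n$ such that $X_m$ is computed without breakdown, $\kappa(P_m)\le1.5$, and*
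$$\|B-AX_m\|\le15\,m\varepsilon\,(\|B\|+\|A\|\|X_m\|).$$

*Proof.* Here $V_j$ and $Q_j$ are the computed vectors. Put $R_0=B$ and $R_j=Q_j\bar R_j$, with $R_j=0$ if $D_j=0$. Then (3.1)–(3.4) hold. The vectors $V_j$ and $Q_{j-1}$ have norm $1+O(u)$, so the computed scalars satisfy $C_j^2+D_j^2=1+O(u)$. Thus (3.14) holds whenever $D_j\ne0$.

Modified Gram-Schmidt reduces $AZ_{k+1}$ by a recurrence of the form (3.3), until the remainder $V_{k+1}T_{k+1,k+1}$ is left, up to an error $O(u)\|A\|$. Applying (3.8) to that recurrence shows that the first $k$ entries of column $k+1$ of $N_jT_j$ are $O(u)\|A\|$. So is the diagonal entry, by normalization, and the other entries vanish. We may therefore take $c$ large enough that $\|N_jT_j\|\le\varepsilon\|A\|$, a bound that goes back to Björck [1].

Suppose that the singular values of $P_j$ lie in $[0.8,1.2]$, as they do for $j=1$. By (3.1), (3.2), and (3.4),
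$$\omega_j\le1/80,\qquad\|T_j^{-1}\|\le1.3\|A^{-1}\|,\qquad\|T_j^{-1}W_j\|\le1.02\|Y_j\|,\qquad\|X_j\|\ge0.79\|Y_j\|.$$
Put $\theta_j=j\varepsilon(\|B\|+\|A\|\|X_j\|)$. Since $N_jW_j=(N_jT_j)(T_j^{-1}W_j)$, (3.5) gives $\|U_j^TR_j\|\le2.1\,\theta_j$.

If $\|R_j\|>11\theta_j$, then $\|U_j^TQ_j\|\le0.2$. The Gram matrix of $(U_j,Q_j)$ is then within $0.22$ of the identity. Hence $j<n$, and by Lemma 3.5 the singular values of $P_{j+1}$ again lie in $[0.8,1.2]$.

It follows that $\|R_m\|\le11\theta_m$ for a first index $m\le n$, at which $\kappa(P_m)\le1.5$. By (3.6), $\|B-AX_m-R_m\|\le4\theta_m$. □

## 4. Numerical examples

The two examples are traced by hand. They concern Algorithm 1.1 with Modified Gram-Schmidt in IEEE binary arithmetic (single or double precision) with rounding to nearest, where $1+t$ rounds to $1$ for $0\le t<u$. Let $\delta$ and $\mu$ be powers of two with
$$u\le\delta,\qquad\delta^2\le u/4,\qquad\mu\le1,$$
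and put $\tau=u/(2\delta)\le1/2$. The unit vectors are denoted by $e_i$.

**EXAMPLE 4.1.** Let $p=2$, $B=(e_1,e_2)$, and
$$A=\begin{pmatrix}0&0&0&\mu\\0&1&\delta&\tau\\1&0&0&0\\0&\delta&-1&0\end{pmatrix}.$$
The first three columns of $A$ are mutually orthogonal, as are the last three columns of $A^{-1}$. This gives $\|A\|^2\le2.26$ and $\|A^{-1}\|^2\le1+(1+\tau^2)/\mu^2$. Hence $1/\mu\le\kappa(A)\le3/\mu$.

Put $v=e_2+\delta e_4$ and $w=\delta e_2-e_4$. Both have computed norm $1$. The first step gives
$$V_1=(e_3,v),\qquad S_1=\operatorname{diag}(0,1),\qquad R_1=(e_1,-\delta e_4),$$
so $\Gamma_2=1+1/\delta$. In the second step, the entry $1+\tau\delta$ of $Av$ rounds to $1$. The computed product $AV_1$ is therefore $(w,\,v+\mu\delta e_1)$, and
$$V_2=(w,e_1),\qquad T_2=\begin{pmatrix}1&0&0&0\\0&1&0&1\\0&0&1&0\\0&0&0&\mu\delta\end{pmatrix},\qquad R_2=(0,-\delta^2e_2).$$
The first column of $W_2$ is $e_4$, and that of $Y_2$ is $(e_4-e_2)/(\mu\delta)$. So the first column of $X_2$ is $x=e_4/\mu$, and
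$$\|e_1-Ax\|=\frac{u}{2\mu\delta}\ge\frac{u\,\kappa(A)\,\Gamma_2}{12}.$$
Condition (3.10) holds when $\mu\delta\ge600\,\varepsilon$. Thus the product $\kappa(A)\Gamma_m$ in (3.11) is attained up to a constant factor.

The choice $\mu=1$, $\delta=u$ lies outside (3.10) and shows how severe the block effect can be. Then $\kappa(A)\le3$ and the updated residual has norm $u^2$, while the true residual has norm at least $1/2$.

Taking $Z_2$ to be a basis of the range of $R_1$ does not help. It makes $P_2$ singular, because $e_1$ lies in the ranges of both $R_0$ and $R_1$. Hence no rule that chooses between the blocks $V_1$ and $R_1$ succeeds here, whereas Theorem 3.6 applies.

**EXAMPLE 4.2.** Let $p=1$, $u/8\le\delta^2\le u/4$, and $\delta\le\mu\le1$. Take
$$A=\begin{pmatrix}1&\tau\\\delta&\mu\end{pmatrix},\qquad B=e_1.$$
Again $1/\mu\le\kappa(A)\le3/\mu$. The computed quantities are
$$V_1=\binom1\delta,\quad V_2=e_2,\quad T_2=\begin{pmatrix}1&1\\0&\mu\delta\end{pmatrix},\quad W_2=\binom1{-\delta},\quad X_1=e_1,\quad X_2=\binom1{-\delta/\mu}.$$
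The true residual norms are $\delta\ge u/(8\mu)$ and $u/(2\mu)$. Both are at least $u\kappa(A)/24$. Since $\|A\|$ and $\|X_j\|$ are at most $1.5$, the backward errors also have at least the order $u\kappa(A)$.

So the dependence on $\kappa(A)$ in Corollary 3.4 is sharp for condition numbers up to the order of $u^{-1/2}$, and Algorithm 1.1 is not backward stable. Theorem 3.7 removes this loss.

## 5. Conclusion

The basis of Simpler Block GMRES becomes ill-conditioned as the residual decreases, but the decrease alone does not determine the attainable accuracy. For numerically nonsingular $A$, and under (3.10), the error is controlled by $\kappa(A)$ and the condition numbers of the block residuals, and both factors can occur. With one right-hand side, the original method reaches a relative residual $O(u\kappa(A))$. With two, it can fail on a well-conditioned system.

One small orthogonal transformation per step removes both factors. The resulting method is backward stable for every block size with Householder transformations, and for one right-hand side with Modified Gram-Schmidt. Gram-Schmidt implementations of Algorithm 2.1 with $p>1$ have not been analyzed here.
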